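\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Iset}{\mathcal I}
\newcommand{\Rs}{\mathcal R_s}
\newcommand{\diag}{\operatorname{diag}}
\title{Identifying the Discount Rate in Continuous Time\\
from Turning Points in Choice Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what time invariance of payoffs reveals about discounting when the shock distribution is unknown. The data are the transition rates among finitely many states over a finite window in continuous time. They come from a binary choice model whose actions may be unobserved. A competing explanation may use other time invariant action sets and payoffs and any terminal value, provided its optimal transition rates are unique. Only two cases occur. If every choice probability is monotone in time, every discount rate is compatible with the data. Otherwise only finitely many are. A turning point in a state whose choice depends on $n$ combinations of values leaves at most $n(n-1)/2$ rates, and this bound is attained. With smooth positive shock densities and a rank condition on the transitions, one reversal point identifies the discount rate for almost all payoffs. In that case there are moments that give an asymptotically normal estimator at the parametric rate when transitions are known and choices are observed. In discrete time, monotone choice probabilities again leave discounting unrestricted. When a discrete model approximates a continuous one that has such moments, the compatible rates in a compact interval differ from the true rate by at most a constant times the period length.
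\end{abstract}

\section{Introduction}

A salesperson needs two more sales to earn a bonus at the end of the year. Early in the year she has little reason to hurry. In the last days she has little chance of making both sales. Her effort therefore rises and then falls. Take two dates, one on each side of the peak, at which she works equally hard. Whatever her cost of effort, a sale must be worth the same to her at both dates. We show that this equality identifies her discount rate. We also show that, if her costs are unrestricted, some reversal of this kind is necessary.

The discount factor in a dynamic discrete choice model is not identified without restrictions \citep{rust1994,magnac2002}. \citet{abbring2020} obtain finite identified sets from exclusion restrictions. A second approach assumes that payoffs are constant while the horizon shrinks. \citet{bajari2016} use it in a model with a terminating action. \citet{liu2026}, building on the differencing argument of \citet{an2021}, allow general transitions and an unrestricted value beyond the observed window. They derive a backward autoregression in log odds and the sharp identified set. These arguments convert choice probabilities into values with a known shock distribution. They leave open how much of the answer comes from time invariance and how much from that distribution.

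We settle this question for binary choice in continuous time. The shock distribution is unknown and may differ across states. The researcher need only observe how the state moves, and competing models may have any number of hidden actions. By the envelope theorem, the time derivative of the value function solves a linear equation whose coefficients are the observed transition rates and the discount rate. Every competing model is therefore summarized by a discount rate and one vector. Theorem~\ref{thm:sharp} gives the sharp identified set in these terms.

Theorem~\ref{thm:dich} is the main result. If all choice probabilities are monotone in time, the identified set is $(0,\infty)$. If any one of them is not, the set is finite. The theorem needs no rank or genericity condition, and its bound on the number of compatible rates is attained. Theorem~\ref{thm:generic} adds smooth shock distributions and a rank condition on the transitions. For almost all payoffs, the discount rate is then point identified if and only if some choice probability reverses direction. Theorem~\ref{thm:normal} turns a reversal into an estimator that converges at the parametric rate when transitions are known, choices are observed, and the moments satisfy a rank condition.

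Exact point identification uses continuous time. Proposition~\ref{prop:discrete} treats discrete dates, where the same argument gives bounds that shrink with the period length. The negative result carries over without change. In the worked example of \citet[Table 1]{liu2026}, logit shocks give a discount factor of $0.80$. Both repair probabilities in that example increase over time, and every discount factor in $(0,1)$ reproduces them under some other shock distribution.

Our binary model has the timing of \citet{abbe2016}. \citet{blevins2025} studies identification in its stationary version and takes the discount rate and the shock distribution as known. Unknown shock distributions are studied by \citet{aguirregabiria2010}, \citet{blevins2014} and \citet{buchholz2021}, who rely on continuous state variables and structure on payoffs, and by \citet{norets2014}, who obtain partial identification. \citet{hu2019} identify models with unobserved choices. The construction in Theorem~\ref{thm:sharp} follows \citet{afriat1967}, whose method \citet{browning1989} applies to intertemporal choice. Comparing choice probabilities across dates to remove an unknown, time invariant distribution is the idea of \citet{manski1987}. To our knowledge, the role of reversals in identifying the discount rate and the bound on the number of compatible rates are new.

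\section{Dynamic choice without a known shock distribution}
\label{sec:model}

\subsection{Decision problem}

There are $K$ states and the window is $[0,T]$. A rate row for state $s$ is a row vector in $\R^K$ whose entries sum to zero and are nonnegative outside position $s$. A \emph{model} consists of a discount rate $\rho>0$, a terminal value $V_T\in\R^K$, and, for each state, a compact set $\mathcal A_s$ of rate rows and an upper semicontinuous payoff $U_s:\mathcal A_s\to\R$. Neither $\mathcal A_s$ nor $U_s$ depends on time. Values solve the Bellman equation
\begin{equation}
\rho V_t(s)-\dot V_t(s)=\Psi_s(V_t),\qquad
\Psi_s(v)=\max_{\lambda\in\mathcal A_s}\{U_s(\lambda)+\lambda v\}.
\label{eq:bell}
\end{equation}
Since $\Psi_s$ is Lipschitz, there is a unique continuously differentiable solution. Hidden actions and transitory private shocks fit this form. One reads $\lambda$ as the rates induced by a decision rule and $U_s(\lambda)$ as the best expected payoff among the rules that induce them.

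The data are the matrices $\Lambda_t$ of transition rates for $t\in[0,T]$, with rows $\Lambda_t(s)$. A model \emph{generates} $\Lambda$ if $\Lambda_t(s)$ is the unique maximizer in \eqref{eq:bell} at $v=V_t$ for every $s$ and $t$. Uniqueness excludes the explanation that the agent is indifferent among all actions. It also makes $\Lambda_t$ continuous in $t$. The identified set $\Iset$ contains the discount rates of all models that generate $\Lambda$.

\subsection{Binary choice and hidden effort}

In a \emph{binary model}, decision opportunities arrive at Poisson rate one. At an opportunity in state $s$, the agent draws an independent cost $\epsilon$ with distribution function $F_s$. Action 1 pays $b(s)-\epsilon$ and action 0 pays zero. After action $a$ the state moves according to the stochastic matrix $P_a$. The state may also move exogenously at constant rates, and it yields a flow payoff $u(s)$. Each $F_s$ is continuous, is strictly increasing on $\R$, and has a finite mean.

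Let $A$ be the matrix of transition rates when the agent always takes action 0. Let $D=P_1-P_0$, with rows $D_s$, and let $\Lambda(p)=A+\diag(p)D$ for $p\in[0,1]^K$. The gain from action 1 before its cost, the choice probabilities and the transition rates are
\[
L_t=b+DV_t,\qquad p_t(s)=F_s(L_t(s)),\qquad \Lambda_t=\Lambda(p_t).
\]
With $\psi_s(l)=\E\max\{l-\epsilon,0\}$ applied by component, so that $\psi_s'=F_s$, the Bellman equation is
\begin{equation}
\rho V_t-\dot V_t=u+AV_t+\psi(L_t).
\label{eq:binary}
\end{equation}
This is \eqref{eq:bell} for an agent who chooses effort $p\in[0,1]$ and receives $u(s)+pb(s)-\int_0^pF_s^{-1}$, as in \citet{hofbauer2002}. An unknown shock distribution is thus the same as an unknown convex cost of effort.

\begin{assumption}[Data]\label{ass:data}
The path $\Lambda$ is generated by a binary model with discount rate $\rho_0$ and values $V^0$.
\end{assumption}

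We maintain this assumption, and $A$, $D$, $F$ and $p$ refer to the true model. Competing models need not be binary. If row $s$ of $\Lambda_t$ varies, it moves along a line, which reveals $D_s$ up to scale and $p_t(s)$ up to an affine map. If it does not vary, $p_t(s)$ is constant. Whether $p_t(s)$ is monotone can therefore be checked without observing actions. Monotonicity is always meant in the weak sense.

\subsection{What differentiating removes}

Let $\Phi_t$ be the observed matrix of transition probabilities from date $t$ to date $T$. It is invertible and solves $\dot\Phi_t=-\Lambda_t\Phi_t$ with $\Phi_T=I$. In any model that generates $\Lambda$, optimality gives
\begin{equation}
\Lambda_t(s)(V_{t'}-V_t)\le\Psi_s(V_{t'})-\Psi_s(V_t)\le\Lambda_{t'}(s)(V_{t'}-V_t),
\label{eq:opt}
\end{equation}
and both inequalities are strict if $\Lambda_t(s)\ne\Lambda_{t'}(s)$. Divide by $t'-t$ and let $t'\to t$. The derivative of $\Psi_s(V_t)$ is $\Lambda_t(s)\dot V_t$, which is the usual envelope formula \citep{milgrom2002}. Differentiating \eqref{eq:bell} now removes the payoffs.
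\begin{equation}
\ddot V_t=(\rho I-\Lambda_t)\dot V_t,\qquad\text{so}\qquad
\dot V_t=e^{\rho t}\Phi_tx\quad\text{for some }x\in\R^K.
\label{eq:backward}
\end{equation}

Call $t\in(0,T)$ a \emph{turning point} of state $s$ if $p(s)$ has a strict local maximum or minimum at $t$.

\begin{lemma}\label{lem:order}
Let a model generate $\Lambda$, with $\rho$ and $x$ as in \eqref{eq:backward}, and put $\ell_t=D_sV_t$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $p_t(s)\ne p_{t'}(s)$, then $(p_{t'}(s)-p_t(s))(\ell_{t'}-\ell_t)>0$.
\item If $t$ is a turning point of $s$, then $D_s\Phi_tx=0$.
\item If $p_t(s)=p_{t'}(s)$ and $p(s)$ is strictly monotone on an open interval around $t$, then
\begin{equation}
\ell_{t'}-\ell_t=\int_t^{t'}e^{\rho r}D_s\Phi_rx\,dr=0.
\label{eq:match}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) compares the outer terms of \eqref{eq:opt}. It implies that $\ell$ has a local extremum at a turning point, which gives (ii). In (iii), there are dates arbitrarily close to $t$ at which $p(s)$ is above $p_{t'}(s)$ and others at which it is below. Apply (i) and the continuity of $\ell$.
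\end{proof}

\section{Identification from turning points}
\label{sec:ident}

\subsection{Three states and one peak}
\label{sec:three}

Let the state count the salesperson's sales, $s=0,1,2$. Action 1 closes a sale, the last state is absorbing, and $A=0$. Thus $p_t(0)$ and $p_t(1)$ are the observed sales hazards. For any model that generates the data, put $\zeta_s(t)=D_s\Phi_tx$. The equation for $\Phi_t$ gives
\[
\dot\zeta_1=p_t(1)\zeta_1,\qquad \dot\zeta_0=p_t(0)\zeta_0-p_t(1)\zeta_1.
\]
Suppose the hazard of the first sale has a strict peak at an interior date $t^*$. Lemma~\ref{lem:order}(ii) gives $\zeta_0(t^*)=0$. Hence $\zeta_0$ is a multiple of the observed function
\[
\zeta(t)=\int_t^{t^*}p_r(1)\exp\Big\{\int_{t^*}^rp_z(1)\,dz-\int_t^rp_z(0)\,dz\Big\}dr,
\]
and the multiple is nonzero by Lemma~\ref{lem:order}(i). Take $t_1<t^*<t_2$ such that the hazard is strictly increasing around $t_1$ and $p_{t_1}(0)=p_{t_2}(0)$. Equation~\eqref{eq:match} becomes
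\begin{equation}
\int_{t_1}^{t_2}e^{\rho(t-t^*)}\zeta(t)\,dt=0.
\label{eq:three}
\end{equation}
The function $\zeta$ is positive before $t^*$ and negative afterward. The left side is therefore strictly decreasing in $\rho$, and $\rho_0$ is its only root. We have not used the bonus, the flow payoffs or the cost of effort. Appendix~\ref{app:extra} verifies that a bonus at the deadline produces such a peak when costs are the same across states and the window is long enough.

\subsection{The sharp identified set}

The inequalities in \eqref{eq:opt} can be written in terms of $\rho$ and $x$ alone. They exhaust the restrictions of time invariance.

\begin{theorem}[Sharp identified set]\label{thm:sharp}
A rate $\rho>0$ belongs to $\Iset$ if and only if there is $x\in\R^K$ such that
\begin{equation}
\int_t^{t'}e^{\rho r}\big[\Lambda_r(s)-\Lambda_t(s)\big]\Phi_rx\,dr\ge0
\label{eq:sharp}
\end{equation}
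for all states $s$ and all $t,t'\in[0,T]$, with strict inequality whenever $\Lambda_t(s)\ne\Lambda_{t'}(s)$.
\end{theorem}

The integral is oriented, so $t'<t$ is allowed. It measures the loss from using the action of date $t$ at date $t'$. The theorem holds for every continuous path of rate matrices and does not use Assumption~\ref{ass:data}.

\subsection{General order and the number of compatible rates}

Let $\Rs$ be the smallest space of row vectors that contains $D_s$ and is invariant under right multiplication by every $\Lambda(p)$. Its dimension $n_s$ is the \emph{order} of state $s$. It counts the combinations of values that can affect the choice in that state. The vectors in $\Rs$ sum to zero, so $n_s\le K-1$. When $D$ has rank one, $D_s\ne0$ and there are no exogenous moves, $n_s$ is the order of the shortest recurrence that \citet{liu2026} associate with $P_0$ and $P_1$.

Let $\mathcal X$ be the space of vectors $x$ that satisfy Lemma~\ref{lem:order}(ii) at all turning points of all states. Let $k_s$ be the dimension of the space of functions $t\mapsto D_s\Phi_tx$ with $x\in\mathcal X$. The series expansion of $\Phi_t$ in products of rate matrices shows that $D_s\Phi_t\in\Rs$, so $k_s\le n_s$. If $s$ has a turning point, then $D_s\Phi_t\ne0$ there and $k_s\le n_s-1$.

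\begin{theorem}[Every rate or finitely many]\label{thm:dich}
Under Assumption~\ref{ass:data}, the following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item If $p_t(s)$ is monotone in $t$ for every $s$, then $\Iset=(0,\infty)$. Each rate is attained by a binary model with the true transitions and the true choice probabilities.
\item If $p_t(s)$ is not monotone for some $s$, then $\Iset$ has at most $k_s(k_s+1)/2$ elements. In particular, a turning point of $s$ leaves at most $n_s(n_s-1)/2$ elements.
\item For every $n\ge2$ there is a binary model with a turning point in a state of order $n$ for which $\Iset$ has exactly $n(n-1)/2$ elements.
\end{enumerate}
\end{theorem}

In part (i), a new discount rate stretches the path of $L_t(s)$. Since the path never returns to a level it has left, a new $F_s$ can undo the stretch. This step uses the freedom to choose $F_s$ separately in each state. After a reversal, the same $F_s$ must fit both the rise and the fall. To count the rates for which this is possible, we replace \eqref{eq:match} by a symmetry condition on analytic functions. The choice probabilities themselves need not be differentiable.

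At order one, $D_s\Phi_t$ is a continuous nonzero multiple of $D_s$, so $p(s)$ is monotone. A model with two states therefore never identifies the discount rate. At order two, a turning point always identifies it. At any order, a reversal identifies it if the turning points are numerous enough to give $k_s=1$.

\subsection{Point identification from one reversal}

Call a state with $D_s\ne0$ \emph{cyclic} if the rows $D_s\Lambda(p)^j$, $0\le j<n_s$, are linearly independent for some $p\in[0,1]^K$. This is a condition on $A$ and $D$ only. Every state with $D_s\ne0$ is cyclic when $D$ has rank one, when the state is a counter that only moves up by one, and for almost every $A$ given $D$ (Appendix~\ref{app:extra}).

\begin{theorem}[Generic point identification]\label{thm:generic}
Fix $\rho_0$, $T$, $A$, $D$ and shock distributions with positive, infinitely differentiable densities. Let $s$ be cyclic. There is a closed set of Lebesgue measure zero in $\R^{3K}$ such that the following statements hold whenever $(u,b,V^0_T)$ lies outside it and $p_t(s)$ is not monotone.
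\begin{enumerate}[label=(\roman*),nosep]
\item $\Iset=\{\rho_0\}$.
\item For every model that generates $\Lambda$ there is $\kappa>0$ such that $y\dot V_t=\kappa\,y\dot V^0_t$ for all $t$ and all $y\in\Rs$.
\item For every compact interval $\B\subset(0,\infty)$ containing $\rho_0$, there are moments that satisfy Assumption~\ref{ass:rank} below.
\end{enumerate}
If $n_s\ge2$, the payoffs at which $p_t(s)$ is not monotone form a nonempty open set.
\end{theorem}

Suppose that these conditions hold for every state with $D_s\ne0$. Theorems~\ref{thm:dich} and~\ref{thm:generic} then show that, for almost all payoffs, \emph{the discount rate is point identified if and only if some choice probability is not monotone}. The reversal can be arbitrarily brief and the order arbitrarily large.

Part (ii) also recovers the shock distributions among binary models with the true transitions. For each $s'$ with $0\ne D_{s'}\in\Rs$, it determines the changes in $L_t(s')=F_{s'}^{-1}(p_t(s'))$ up to $\kappa$. These quantile functions are thus identified on the observed ranges up to their locations and one common scale.

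\section{Estimation and inference}
\label{sec:estimation}

\subsection{Moments that remove the shock distribution}

Fix a state $s$ in which $p(s)$ is not monotone, an interval $J=[t_1,t_2]\subset[0,T]$, and a compact parameter interval $\B\subset(0,\infty)$ containing $\rho_0$. Let $h:[0,1]\to\R^m$ be twice continuously differentiable and vanish near the segment between $p_{t_1}(s)$ and $p_{t_2}(s)$. A change of variables gives
\[
\int_Jh(p_t(s))\dot L_t(s)\,dt=\int_{L_{t_1}(s)}^{L_{t_2}(s)}h(F_s(l))\,dl=0.
\]
Let the columns of the $K\times n_s$ matrix $E$ be an orthonormal basis of $\Rs$, written as column vectors. For any measurable path $q$ of choice probabilities, let $\Phi_t(q)$ be the transition matrix implied by the rates $\Lambda(q_t)$, and define
\begin{equation}
\Gamma(\rho,q)=\int_Jh(q_t(s))\,e^{\rho t}D_s\Phi_t(q)E\,dt.
\label{eq:gamma}
\end{equation}
Then $\Gamma(\rho_0,p)x_0=0$, where $x_0$ is the unit vector in the direction of $E^\top\dot V_T^0$. Let the columns of $E_0$ be an orthonormal basis of the orthogonal complement of $x_0$.

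\begin{assumption}[Moment rank]\label{ass:rank}
The pair $(J,h)$ is as above, and for every $\rho\in\B$ the matrix
\[
\tilde\Gamma(\rho)=\Big[\ \frac{\Gamma(\rho,p)x_0}{\rho-\rho_0}\quad\ \Gamma(\rho,p)E_0\ \Big]
\]
has full column rank. At $\rho_0$, its first column is $\partial_\rho\Gamma(\rho_0,p)x_0$.
\end{assumption}

We have $\Gamma(\rho,p)[x_0\ E_0]=\tilde\Gamma(\rho)\diag(\rho-\rho_0,I)$. By compactness, there is $c>0$ such that
\begin{equation}
\min_{\|x\|=1}\|\Gamma(\rho,p)x\|\ge c\,|\rho-\rho_0|\qquad\text{for all }\rho\in\B.
\label{eq:sep}
\end{equation}

\subsection{Asymptotic properties}

Suppose that $A$ and $D$ are known and that we observe $M$ independent, identically distributed paths. Each path records the date, state and action at every opportunity. Divide the window into $\lceil M^{1/3}\rceil$ equal bins. Let $\hat p_t(s')$ be the frequency of action 1 in state $s'$ in the bin containing $t$, and use $1/2$ for an empty cell. The estimator minimizes the smallest singular value of the sample moment matrix.
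\begin{equation}
\hat\rho\in\arg\min_{\rho\in\B}\ \min_{\|x\|=1}\|\Gamma(\rho,\hat p)x\|.
\label{eq:est}
\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Under Assumptions~\ref{ass:data} and~\ref{ass:rank} and this sampling scheme, suppose that all shock distribution functions are continuously differentiable, every state has positive initial probability, and $\rho_0$ is interior to $\B$. Then any measurable solution of \eqref{eq:est} is consistent, and $\sqrt M(\hat\rho-\rho_0)$ is asymptotically normal with mean zero and the variance in \eqref{eq:variance}.
\end{theorem}

The estimator does not require an estimate of $F_s$, of the turning point, or of any derivative. The theorem treats $J$ and $h$ as fixed. Theorem~\ref{thm:generic}(iii) shows that suitable choices exist in the generic case. We do not study how to select them from the sample.

\section{Decisions at discrete dates}
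\label{sec:discrete}

Now let the data be transition matrices $Q_1,\ldots,Q_H$. A model has a discount factor $\beta\in(0,1)$, an unrestricted $V_{H+1}$, and
\[
V_j(s)=\max_{q\in\mathcal A_s}\{U_s(q)+\beta qV_{j+1}\},
\]
where $\mathcal A_s$ is a compact set of probability rows. We call $\beta$ compatible if, in some such model, $Q_j(s)$ is always the unique maximizer. The binary model has $L_j=b+\beta DV_{j+1}$, $p_j(s)=F_s(L_j(s))$ and $V_j=u+\psi(L_j)+\beta P_0V_{j+1}$. With logistic $F_s$, it is the model of \citet{liu2026}.

\begin{proposition}[Discrete dates]\label{prop:discrete}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item A factor $\beta$ is compatible if and only if there are vectors $V_1,\ldots,V_{H+1}$ with
\begin{equation}
V_i(s)-V_j(s)\ge\beta Q_j(s)(V_{i+1}-V_{j+1})
\label{eq:afriat}
\end{equation}
for all $s$ and all $i,j\le H$, with strict inequality whenever $Q_i(s)\ne Q_j(s)$. If the rows $Q_1(s),\ldots,Q_H(s)$ are distinct for every $s$, the compatible set is open.
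\item If the data come from a binary model and every $p_j(s)$ is monotone in $j$, then every $\beta\in(0,1)$ is attained by a binary model with the same transitions and choice probabilities.
\item Let a model in continuous time have Lipschitz choice probabilities $p$ and satisfy Assumptions~\ref{ass:data} and~\ref{ass:rank}. Let $\Delta=T/H$ and $Q_j=I+\Delta\Lambda(p^\Delta_j)$, where $\max_j\|p^\Delta_j-p_{j\Delta}\|=O(\Delta)$. There is a constant $C$ such that, for small $\Delta$, every compatible $\beta=e^{-\rho\Delta}$ with $\rho\in\B$ satisfies $|\rho-\rho_0|\le C\Delta$.
\end{enumerate}
\end{proposition}

For each $\beta$, part (i) is a system of linear inequalities. The hypothesis of part (iii) holds when the $F_s$ are continuously differentiable and the agent receives an opportunity with probability $\Delta$ in each period. Her values then solve $V_j=\Delta u+\beta_0(I+\Delta A)V_{j+1}+\Delta\psi(b+\beta_0DV_{j+1})$ with $\beta_0=e^{-\rho_0\Delta}$ and $V_{H+1}=V_T^0$. This is a first order scheme for the Lipschitz equation \eqref{eq:binary}.

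\section{Conclusion}

When payoffs are time invariant and the shock distribution in each state is unknown, information about discounting in the binary model comes from reversals in choice probabilities. Without a reversal, every rate fits the data, and any estimate rests on further assumptions such as logit shocks. In continuous time, one reversal leaves finitely many rates even when actions are hidden. With smooth shocks and a cyclic state, it leaves one rate for almost all payoffs. A researcher can tell which case applies by plotting the transition rates against time before choosing a specification.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Additional formulas and examples}\label{app:extra}

\subsection{A determinant}
For integers $0\le r_1<\dots<r_k$ and $0\le m_1<\dots<m_k$, the determinant of the binomial coefficients $\binom{r_j}{m_l}$ is positive if $m_j\le r_j$ for every $j$ \citep[Corollary 2]{gessel1985}. Rescaling rows and columns gives, under the same condition,
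\begin{equation}
\det\Big[\frac1{(r_j-m_l)!}\Big]_{j,l}>0,
\label{eq:GV}
\end{equation}
where an entry is zero if $r_j<m_l$.

\subsection{Cyclic states}
Suppose $D=d\gamma$ for a column $d$ and a row $\gamma$. For any row $y$, the difference $y\Lambda(p)-yA$ is a multiple of $\gamma$. By induction, the rows $\gamma\Lambda(p)^j$ with $j<k$ have the same span as the rows $\gamma A^j$ with $j<k$. These spans grow strictly until they become invariant under every $\Lambda(p)$. Each state with $D_s\ne0$ is therefore cyclic.

For a counter, let $e_s$ be coordinate row $s$ and put $\gamma_s=e_{s+1}-e_s$. Row $s$ of $\Lambda(p)$ is $\lambda_s(p)\gamma_s$, where $\lambda_s$ is nonnegative and affine, and the last row is zero. Then $\gamma_s\Lambda(p)=\lambda_{s+1}\gamma_{s+1}-\lambda_s\gamma_s$. At an interior $p$, each $\lambda_s$ that is not identically zero is positive. Successive powers thus add $\gamma_{s+1},\gamma_{s+2},\ldots$ until they span $\Rs$.

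For general $D_s\ne0$, independence of $D_sA^j$ for $j<K-1$ fails on the zero set of a polynomial in $A$. The polynomial is not identically zero, because matrices with zero row sums induce every linear map on the space of rows that sum to zero.

\subsection{The peak in the sales example}
Take $u=b=0$, a common $F$, and $V_T=(0,0,\bar v)^\top$ with $\bar v>0$. Write $L_0$ and $L_1$ for the gains in the first two states as functions of the time remaining. With $\bar\psi=\psi-\psi(0)$,
\[
L_1'=-\rho_0L_1-\bar\psi(L_1),\qquad L_0'=-\rho_0L_0+\bar\psi(L_1)-\bar\psi(L_0).
\]
Hence $L_1$ is positive and strictly decreasing, and $L_0$ starts at zero and is positive afterward. Their sum tends to zero because $(L_0+L_1)'\le-\rho_0(L_0+L_1)$. At any critical point, $L_0''=F(L_1)L_1'<0$. So $L_0$ rises strictly to a single peak and then falls strictly.

\section{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
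\emph{Step 1. Necessity.} By the envelope formula and \eqref{eq:backward}, the integral in \eqref{eq:sharp} equals $\Psi_s(V_{t'})-\Psi_s(V_t)-\Lambda_t(s)(V_{t'}-V_t)$. Apply \eqref{eq:opt}.

\emph{Step 2. Sufficiency.} Let $V$ be any primitive of $e^{\rho t}\Phi_tx$ and put $W_t=\rho V_t-\dot V_t$. Then $\dot W_t=\Lambda_t\dot V_t$. Fix $s$ and define $c_t=W_t(s)-\Lambda_t(s)V_t$. The integral in \eqref{eq:sharp} equals
\begin{equation}
W_{t'}(s)-\big[c_t+\Lambda_t(s)V_{t'}\big].
\label{eq:regret}
\end{equation}
If $\Lambda_t(s)=\Lambda_{t'}(s)$, this is $c_{t'}-c_t$, and exchanging the dates shows that $c_t=c_{t'}$. We may therefore set $\mathcal A_s=\{\Lambda_t(s):t\in[0,T]\}$ and $U_s(\Lambda_t(s))=c_t$. The set is compact. The payoff is continuous because $c_t$ and $\Lambda_t(s)$ are continuous on a compact interval. Expression \eqref{eq:regret} is zero when the two rows agree and positive otherwise. Thus $\Lambda_{t'}(s)$ is the unique maximizer at $V_{t'}$ and the maximum is $W_{t'}(s)$. This is \eqref{eq:bell}.
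\end{proof}

\section{Proof of Theorem \ref{thm:dich}}
\begin{proof}
Write $L^0=b+DV^0$. It is twice continuously differentiable by \eqref{eq:backward}. Since $F_s$ is strictly increasing, $p(s)$ and $L^0(s)$ order the dates in the same way.

\emph{Step 1. Monotone paths.} Fix $\rho>0$. Let $V$ be a primitive of $e^{(\rho-\rho_0)t}\dot V^0_t$ and put $L=b+DV$. Then $\ddot V=(\rho I-\Lambda)\dot V$ and $\dot L_t=e^{(\rho-\rho_0)t}\dot L^0_t$. Because $\dot L^0(s)$ never changes sign, $L_t(s)-L_{t'}(s)$ has the same sign as $L^0_t(s)-L^0_{t'}(s)$ for all $t,t'$. There is thus an increasing homeomorphism $\chi_s$ of $\R$, with slope one outside a bounded interval, such that $\chi_s(L_t(s))=L^0_t(s)$.

The distribution $\tilde F_s=F_s\circ\chi_s$ is continuous and strictly increasing, has a finite mean, and satisfies $\tilde F_s(L_t(s))=p_t(s)$. Let $\tilde\psi$ be the corresponding surplus function. The time derivative of $\rho V-\dot V-AV-\tilde\psi(L)$ is $\rho\dot V-\ddot V-\Lambda\dot V=0$. Taking its constant value as the flow payoff gives \eqref{eq:binary} and proves (i).

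\emph{Step 2. Matching two branches.} Suppose $L^0(s)$ is not monotone. There are three dates such that its value at the middle one is strictly above, or strictly below, its values at the other two. By Sard's theorem, we can choose a regular value strictly between the middle value and both outer values. The nearest crossings of this level on the two sides of the middle date have nonzero slopes of opposite signs. The implicit function theorem gives an open interval $J$ on which $\dot L^0(s)\ne0$ and a continuously differentiable map $\tau:J\to(0,T)$ with $\tau'<0$ and $p_{\tau(t)}(s)=p_t(s)$.

Let $\rho_1,\ldots,\rho_N$ be distinct elements of $\Iset$, with vectors $x_i\in\mathcal X$, and put $\zeta_i(t)=D_s\Phi_tx_i$. Differentiating \eqref{eq:match} with $t'=\tau(t)$ gives
\begin{equation}
e^{\rho_it}\zeta_i(t)=\tau'(t)\,e^{\rho_i\tau(t)}\zeta_i(\tau(t)),\qquad t\in J.
\label{eq:branches}
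\end{equation}
By Lemma~\ref{lem:order}(i), no $\zeta_i$ vanishes on a subinterval of $J$. After shrinking $J$, none of them vanishes anywhere on $J$.

\emph{Step 3. Passing to analytic functions.} The vectors $\xi(t)=(\zeta_1(t),\ldots,\zeta_N(t))^\top$, $t\in[0,T]$, span a subspace $\mathcal W\subset\R^N$ of dimension at most $k_s$. Put $\Theta(\delta)=\diag(e^{\rho_1\delta},\ldots,e^{\rho_N\delta})$ and
\[
\mathcal K(\delta)=\{\eta\in\R^N:\Theta(\delta)\eta\in\mathcal W\text{ and }\Theta(-\delta)\eta\in\mathcal W\}.
\]
Then $\mathcal K(\delta)=\mathcal K(-\delta)$, and $\mathcal K(\delta)$ is the kernel of a matrix $S(\delta)$ whose entries are analytic on $\R$. For $t\in J$ and $\delta=(t-\tau(t))/2$, equation \eqref{eq:branches} says that $\Theta(2\delta)\xi(t)=\tau'(t)\xi(\tau(t))$. Hence $\mathcal K(\delta)$ contains $\Theta(\delta)\xi(t)$, a vector with no zero coordinate.

These values of $\delta$ fill an interval, so $S$ attains its maximal rank at one of them, say $\delta_0$. Apply Cramer's rule with a largest minor that is nonzero at $\delta_0$, and clear the denominator. This gives a vector $\eta(\delta)$ that is analytic on $\R$, lies in $\mathcal K(\delta)$ near $\delta_0$, and has no zero coordinate at $\delta_0$. By analyticity, it lies in $\mathcal K(\delta)$ for all $\delta$.

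Both $\eta(\delta)+\eta(-\delta)$ and $\delta[\eta(\delta)-\eta(-\delta)]$ are even and lie in $\mathcal K(\delta)$. In each coordinate, at least one of them is not identically zero. Some linear combination $\hat\eta$ of the two therefore has no coordinate that is identically zero. Since $\Theta(\delta)\hat\eta(\delta)\in\mathcal W$, the $N$ functions $e^{\rho_i\delta}\hat\eta_i(\delta)$ span a space $\mathcal Y$ of analytic functions of dimension $k\le k_s$. For every $i$, the space $e^{-\rho_i\delta}\mathcal Y$ contains a nonzero even function.

\emph{Step 4. Counting the rates.} Choose a basis of $\mathcal Y$ of the form $y_l(\delta)=\delta^{m_l}+O(\delta^{m_l+1})$ with $m_1<\dots<m_k$. Set $r_0=-1$, and let $r_j$ be the smallest odd integer with $r_j\ge m_j$ and $r_j>r_{j-1}$. Either $r_j-m_j\le1$, or $j\ge2$ and $r_j-m_j=r_{j-1}+2-m_j\le r_{j-1}-m_{j-1}+1$. By induction, $0\le r_j-m_j\le j$.

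Form the matrix whose $(j,l)$ entry is the coefficient of $\delta^{r_j}$ in $e^{\theta\delta}y_l(\delta)$. The entry is zero if $r_j<m_l$. Otherwise it is a polynomial in $\theta$ with leading term $\theta^{r_j-m_l}/(r_j-m_l)!$. By \eqref{eq:GV}, the determinant is a nonzero polynomial of degree $\sum_j(r_j-m_j)\le k(k+1)/2$. An even function has no odd Taylor coefficients, so the determinant vanishes at each $\theta=-\rho_i$. Therefore $N\le k_s(k_s+1)/2$, which proves (ii).

\emph{Step 5. Attaining the bound.} Let $T=1$ and let the states be $*,0,1,\ldots,n$. In state $*$, action 0 leads to state $0$ and action 1 leads to state $n$. Actions have no effect on the other states. State $i\ge1$ moves to $i-1$ at rate $i$. On the states $0,\ldots,n$, the vector with entries $f_i(j)=\binom ji$ is an eigenvector of the rate matrix with eigenvalue $-i$, and $f_i(n)-f_i(0)\ne0$ for $1\le i\le n$. State $*$ is never reentered. Its order is therefore $n$, and the values of the other states solve a linear equation that does not involve $F_*$. As $u$ and $b$ vary, $L_t(*)$ ranges over all linear combinations of $1,e^{(\rho+1)t},\ldots,e^{(\rho+n)t}$.

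Put $g(t)=e^{nt}(1-e^{t-1})$. It is nonnegative on $[0,1]$ and has a strict interior maximum. The power $g^j$ is a combination of $e^{(jn+i)t}$ for $0\le i\le j$. Hence $L_t(*)=g(t)^j$ is attainable at each rate
\[
\rho=jn-l,\qquad 1\le j\le n-1,\quad 1\le l\le n-j.
\]
These $n(n-1)/2$ rates are positive and distinct. Let $F$ be logistic and choose $F_*(z)=F(\operatorname{sgn}(z)|z|^{1/j})$. All the resulting models have $p_t(*)=F(g(t))$ and generate the same $\Lambda$. Part (ii) excludes any further rate, which proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}
\begin{proof}
Write $n=n_s$. We may assume $n\ge2$, since otherwise $p(s)$ is monotone. We first give a condition on Taylor coefficients at a peak that ensures identification. We verify it in a polynomial example and then reach that example from the model by rescaling time.

\emph{Step 1. An algebraic criterion.} A \emph{datum} consists of real formal power series $y_l(r)=r^l+O(r^n)$ for $0\le l<n$ and a real vector $c=(0,1,c_2,\ldots,c_{n-1})^\top$ indexed from zero. Put $y_*=\sum_lc_ly_l=r+O(r^2)$. Write $\int_0^\sigma y_*=\chi(\sigma)^2/2$ with $\chi(\sigma)=\sigma+O(\sigma^2)$, and let $\tau(\sigma)=\chi^{-1}(-\chi(\sigma))$. This is the only series $-\sigma+O(\sigma^2)$ for which $\int_{\tau(\sigma)}^\sigma y_*=0$. For $j\ge1$ define
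\[
B_{jl}(\theta)=\text{the coefficient of $\sigma^j$ in }\int_{\tau(\sigma)}^{\sigma}e^{\theta r}y_l(r)\,dr.
\]
Each entry is a polynomial in $\theta$ and finitely many coefficients of the datum, and $B(0)c=0$. Obtain the polynomial matrix $\tilde B(\theta)$ from $B(\theta)$ by replacing column $l=1$ with $B(\theta)c/\theta$. Its $n\times n$ minors are those of $B(\theta)$ divided by $\theta$. Call the datum \emph{regular} if $\tilde B(\theta)$ has rank $n$ for every complex $\theta$. In that case $B(\theta)$ is injective for $\theta\ne0$, and $c$ spans the kernel of $B(0)$.

The entry $B_{jl}$ is zero for $j\le l$ and otherwise has degree at most $j-1-l$ in $\theta$. For odd $j$, the coefficient of that power is $2/[j\,(j-1-l)!]$. Let $f$ be the minor of $\tilde B$ on rows $1,3,\ldots,2n-1$. By \eqref{eq:GV}, it has degree $n(n-1)/2-1$ and a nonzero leading coefficient that does not depend on the datum.

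At a given regular datum, some real linear combination $g$ of finitely many $n\times n$ minors of $\tilde B$ is nonzero at all roots of $f$. Fix the weights in this combination, let the datum vary, and put $R=\prod_{f(\theta)=0}g(\theta)$, counting multiplicities. The product is symmetric in the roots, so it is a polynomial in finitely many coefficients of the datum. It is nonzero at the given datum, and every datum with $R\ne0$ is regular.

For $\eta>0$, the \emph{rescaled} datum has series $\eta^{-l}y_l(\eta r)$ and coefficients $\eta^{l-1}c_l$. Its matrix has entries $\eta^{j-l-1}B_{jl}(\theta/\eta)$. A datum is therefore regular if and only if its rescaling is.

\emph{Step 2. A regular datum.} Let $P(t)=t^{n-1}(1-t)$ and $a=(n-1)/n$, so that $P'(a)=0$ and $P''(a)\ne0$. Take $y_l=r^l$ and define $c^\circ$ by $y_*(r)=P'(a+r)/P''(a)$. The rational function
\[
t(\lambda)=\frac{1-\lambda^{n-1}}{1-\lambda^n}
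\]
satisfies $P(\lambda t(\lambda))=P(t(\lambda))$, $t(1)=a$ and $t'(1)=-a/2$. Thus $\sigma=t(\lambda)-a$ and $\tau(\sigma)=\lambda t(\lambda)-a$ near $\lambda=1$. The function $t(\lambda)$ has a pole at $\omega=e^{2\pi i/n}$.

A nonzero vector $\alpha$ in the kernel of $\tilde B(\theta)$ gives a nonconstant function $G$ with
\begin{equation}
G(\lambda t(\lambda))=G(t(\lambda))
\label{eq:inv}
\end{equation}
near $\lambda=1$, and hence wherever both sides are defined. If $\theta\ne0$, we can take $G(t)=e^{\theta t}q(t)$ for a nonzero polynomial $q$. Then $\exp\{\theta(\lambda-1)t(\lambda)\}$ is rational. This is impossible because it has an essential singularity at $\omega$.

If $\theta=0$, then $G$ is a polynomial with $G'(a+r)=\alpha_1ry_*(r)+\sum_{l\ne1}\alpha_lr^l$, so its degree is at most $n+1$. Letting $\lambda\to\omega$ shows that any nonconstant polynomial solution of \eqref{eq:inv} has degree divisible by $n$. Therefore $\alpha_1=0$ and $G$ has degree $n$. For some $\kappa\ne0$, the solution $G-\kappa P$ has lower degree and must be constant. But $G''(a)=0$ and $P''(a)\ne0$, a contradiction. The datum is regular. Let $R^\circ$ be its polynomial from Step 1.

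\emph{Step 3. Almost every peak is regular.} Take $(b,v,w)\in\R^K\times\R^K\times\ker D_s$ and set
\begin{equation}
u=\rho_0v-w-Av-\psi(b+Dv).
\label{eq:u}
\end{equation}
Measure time by $r$ and solve \eqref{eq:binary} at rate $\rho_0$ with value $v$ at $r=0$. The derivative at zero is $w$. Along this solution, let $\dot Y=(\rho_0I-\Lambda_r)Y$ with $Y(0)=I$. Write the Taylor series of $D_sY(r)$ as $\sum_jC_jr^j$. Each $C_j$ belongs to $\Rs$ and is continuous in $(b,v,w)$. Repeated differentiation of \eqref{eq:backward} shows that it is a polynomial in $w$ for fixed $(b,v)$. At $w=0$ the solution is constant, and $C_j$ equals $\bar C_j=D_s(\rho_0I-\bar\Lambda)^j/j!$ with $\bar\Lambda=\Lambda(F(b+Dv))$.

Suppose that $C_0,\ldots,C_{n-1}$ are independent and $C_1w\ne0$. Then
\[
D_sY(r)=\sum_{l<n}y_l(r)C_l,\qquad c_l=\frac{C_lw}{C_1w}
\]
define smooth functions $y_l$ and, through their Taylor series, a datum. The derivative of $L(s)$ is $(C_1w)y_*$. Call $(b,v,w)$ \emph{good} if these two conditions hold and the datum is regular. By Step 1, the good triples form an open set.

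Since $s$ is cyclic, the Gram determinant of $D_s\Lambda(p)^j$, $j<n$, is a nonzero polynomial in $p$. The map $b\mapsto F(b+Dv)$ is a diffeomorphism onto $(0,1)^K$. Hence $\bar C_0,\ldots,\bar C_{n-1}$ are independent for almost every $(b,v)$. Fix such a pair and let $\bar y_l$ be the series at $w=0$. As $\eta\to0$, each coefficient of $\eta^{-l}\bar y_l(\eta r)$ tends to that of $r^l$. Fix $\eta>0$ so small that $R^\circ$ is nonzero at these rescaled series and the vector $c^\circ$. Choose $\bar w$ with $\bar C_l\bar w=\eta^{1-l}c_l^\circ$ for $0\le l<n$. In particular, $\bar w\in\ker D_s$.

Evaluate $R^\circ$ at the datum of $(b,v,w)$ rescaled by $\eta$. The result is a rational function of $w\in\ker D_s$. Along $w=\varepsilon\bar w$, it is defined for small $\varepsilon\ne0$ and converges to the nonzero value just chosen. It is therefore defined and nonzero for almost every $w$. By Fubini's theorem, the closed set $\mathcal N$ of triples that are not good has measure zero.

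\emph{Step 4. The exceptional payoffs.} Let $\mathcal E$ contain those $(u,b,V^0_T)$ for which $(b,V^0_t,\dot V^0_t)\in\mathcal N$ at some $t\in[0,T]$. It is closed because $\mathcal N$ is closed and the window is compact. It is the image of $[0,T]\times\mathcal N$ under the map that computes $u$ from \eqref{eq:u} and solves \eqref{eq:binary} from $t$ to $T$. This map is smooth, and its domain and range both have dimension $3K$. So $\mathcal E$ has measure zero. Placing a good triple at $t=T/2$ produces a turning point. Failure of monotonicity is an open condition, which proves the last sentence of the theorem.

\emph{Step 5. Identification.} Take payoffs outside $\mathcal E$ for which $p(s)$ is not monotone. Then $D_s\dot V^0_{t^*}=0$ at some interior $t^*$, and the triple at $t^*$ is good. Put $r=t-t^*$. Since $C_1w\ne0$, the critical point is nondegenerate. For small $\sigma\ne0$, the date $t^*+\sigma$ is matched to a date $t^*+\tau(\sigma)$ on the other side with the same choice probability. The map $\tau$ is smooth and its Taylor series is the one in Step 1.

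Consider any model that generates $\Lambda$. Put $\theta=\rho-\rho_0$, $w'=\dot V_{t^*}$ and $c'_l=C_lw'$. By \eqref{eq:backward}, $D_s\dot V_{t^*+r}=e^{\theta r}\sum_lc'_ly_l(r)$. Lemma~\ref{lem:order}(i) gives $c'\ne0$, and \eqref{eq:match} gives $B(\theta)c'=0$. Regularity implies that $\theta=0$ and that $c'$ is proportional to $c$. Thus every row in $\Rs$ annihilates $w'-\kappa w$ for some $\kappa$, which is positive by Lemma~\ref{lem:order}(i). Since $yY(r)\in\Rs$ for $y\in\Rs$, parts (i) and (ii) follow.

\emph{Step 6. Existence of moments.} Choose a small interval $J$ around $t^*$ with the same value of $p(s)$ at both ends and no other critical point. Fix $\rho\in\B$. The columns of $\tilde\Gamma(\rho)$ have the form $\int_Jh(p_t(s))\varphi_l(t)\,dt$ for $n$ functions $\varphi_l$. For $\theta\ne0$, these functions are a basis of the span of the $e^{\theta r}y_l$. For $\theta=0$, they are, up to multiples of $y_*$, an invertible linear transformation of $ry_*$ and the $y_l$ with $l\ne1$.

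Suppose a combination $\varphi$ of the $\varphi_l$ satisfies $\int_Jh(p_t(s))\varphi(t)\,dt=0$ for every smooth scalar $h$ that vanishes near the endpoint value. Approximating indicators gives $\int_{\tau(\sigma)}^\sigma\varphi(t^*+r)\,dr=0$ for all small $\sigma$. Multiples of $y_*$ contribute nothing to this integral. Since $\tilde B(\theta)$ has rank $n$, the combination is trivial. Some $n$ scalar functions $h$ therefore make $\tilde\Gamma$ nonsingular at $\rho$, and by continuity near $\rho$. Cover $\B$ with finitely many such neighborhoods and stack the functions. This proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:normal}}
\begin{proof}
\emph{Step 1. The first stage.} Let $\delta$ be the bin width, which is of order $M^{-1/3}$. The state probabilities $\pi_t$ are Lipschitz and bounded away from zero, and $p_t$ is Lipschitz. Fix a state and omit it from the notation. For a bin $B$, let $\bar p_B=\int_B\pi p/\int_B\pi$. Let $N_B$ count the opportunities in that state and bin, and let $S_B$ sum $a-\bar p_B$ over them, where $a$ is the action. Then $\E N_B=\mu_B=M\int_B\pi$ and $\E S_B=0$. Both variances are $O(M\delta)$, because the contribution of one path is bounded by a Poisson count with mean $\delta$.

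By Chebyshev's inequality, $N_B\ge\mu_B/2$ in all bins with probability $1-O(1/(M\delta^2))$. On this event,
\[
\hat p_B-\bar p_B=\frac{S_B}{N_B},\qquad
\Big|\frac{S_B}{N_B}-\frac{S_B}{\mu_B}\Big|\le\frac{2|S_B|\,|N_B-\mu_B|}{\mu_B^2}.
\]
The last bound has expectation $O(1/(M\delta))$. Also, $\|\hat p-p\|_{L^2}^2=O_p(\delta^2+1/(M\delta))=O_p(M^{-2/3})$.

\emph{Step 2. Linearization.} Let $\Phi_{t,r}$ be the true transition matrix from $t$ to $r$. Variation of constants gives
\[
\Phi_t(\hat p)-\Phi_t=\int_t^T\Phi_{t,r}\diag(\hat p_r-p_r)D\Phi_r(\hat p)\,dr.
\]
All transition matrices are stochastic and hence bounded. Thus $\Gamma(\rho,\hat p)$ and its derivative in $\rho$ converge in probability uniformly on $\B$. Substituting the identity into itself and expanding $h$ gives
\[
\Gamma(\rho_0,\hat p)x_0=\sum_{s'}\int_0^T\phi_r(s')\big[\hat p_r(s')-p_r(s')\big]dr+O(\|\hat p-p\|_{L^2}^2),
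\]
where
\[
\phi_r(s')=\Big[1\{s'=s,\ r\in J\}\,h'(p_r(s))e^{\rho_0r}
+\int_{J\cap[0,r]}h(p_t(s))e^{\rho_0t}(D_s\Phi_{t,r})_{s'}\,dt\Big]D_{s'}\Phi_rEx_0.
\]
This function is bounded and is Lipschitz between the endpoints of $J$ and on either side of them.

\emph{Step 3. The limit of the moments.} Since $\int_B\pi(\bar p_B-p)=0$, we can subtract a constant from $\phi/\pi$ in the integral $\int_B\phi(\bar p_B-p)$. The integral is therefore $O(\delta^3)$, or $O(\delta^2)$ if the bin contains an endpoint of $J$. The total bias is $O(\delta^2)$. By Step 1, $\Gamma(\rho_0,\hat p)x_0$ differs by $O_p(M^{-2/3})$ from the average over paths of
\[
\sum_{\text{opportunities}}\frac{\int_B\phi}{\int_B\pi}\,(a-\bar p_B),
\]
where each term uses the bin and state of its opportunity. This sum has mean zero and is bounded by a constant times a Poisson count. As $\delta\to0$, it converges in $L^2$ to the sum of $\phi_t(a-p_t)/\pi_t$, whose terms are martingale differences. The central limit theorem across paths gives
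\[
\sqrt M\,\Gamma(\rho_0,\hat p)x_0\Rightarrow N(0,\Omega),\qquad
\Omega=\sum_{s'}\int_0^T\phi_t(s')\phi_t(s')^\top\frac{p_t(s')(1-p_t(s'))}{\pi_t(s')}\,dt.
\]

\emph{Step 4. The estimator.} Uniform convergence and \eqref{eq:sep} give consistency. The kernel of $\Gamma(\rho_0,p)$ is spanned by $x_0$, so the minimizing unit vector converges to $x_0$ after a choice of sign. Write it as $(x_0+E_0\hat z)/\|x_0+E_0\hat z\|$. In the coordinates $(\rho,z)$, the population moments have Jacobian $\tilde\Gamma=\tilde\Gamma(\rho_0)$ at the true value. The first order conditions and a mean value expansion give
\[
(\hat\rho-\rho_0,\hat z^\top)^\top=-(\tilde\Gamma^\top\tilde\Gamma)^{-1}\tilde\Gamma^\top\Gamma(\rho_0,\hat p)x_0+o_p(M^{-1/2}).
\]
Let $G\ne0$ be the residual from projecting the first column of $\tilde\Gamma$ on the others. The first row of this expansion yields
\begin{equation}
\sqrt M(\hat\rho-\rho_0)\Rightarrow N\Big(0,\frac{G^\top\Omega G}{(G^\top G)^2}\Big).
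\label{eq:variance}
\end{equation}
\end{proof}

\section{Proof of Proposition \ref{prop:discrete}}
\begin{proof}
\emph{Step 1. The inequalities.} The difference between the two sides of \eqref{eq:afriat} is the loss from choosing $Q_j(s)$ at date $i$, which proves necessity. Conversely, let $\mathcal A_s=\{Q_1(s),\ldots,Q_H(s)\}$ and $U_s(Q_j(s))=V_j(s)-\beta Q_j(s)V_{j+1}$. If two rows coincide, the inequalities for $(i,j)$ and $(j,i)$ show that their payoffs agree. The remaining inequalities give the Bellman equation and uniqueness of the maximizer. If the rows are distinct, every inequality with $i\ne j$ is strict and survives a small change in $\beta$.

\emph{Step 2. Monotone paths.} Let $\beta_0$, $V$ and $L$ belong to the true model, and put $w_j=V_{j+1}-V_j$. For $j<H$,
\begin{equation}
w_j=\psi(L_{j+1})-\psi(L_j)+\beta_0P_0w_{j+1}.
\label{eq:ddiff}
\end{equation}
Given $\beta$, let $\kappa=\beta_0/\beta$. Choose $\tilde V$ with differences $\tilde w_j=\kappa^jw_j$, and put $\tilde L_j=b+\beta D\tilde V_{j+1}$. Then $\beta\tilde w_{j+1}=\kappa^j\beta_0w_{j+1}$ and $\tilde L_{j+1}-\tilde L_j=\kappa^j(L_{j+1}-L_j)$. By monotonicity, there is an increasing homeomorphism $\chi_s$ that maps each $\tilde L_j(s)$ to $L_j(s)$, is affine between these points, and has slope one outside them. The distribution $F_s\circ\chi_s$ reproduces the choice probabilities. By a change of variables, its surplus function satisfies
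\[
\tilde\psi(\tilde L_{j+1})-\tilde\psi(\tilde L_j)=\kappa^j[\psi(L_{j+1})-\psi(L_j)].
\]
Multiplying \eqref{eq:ddiff} by $\kappa^j$ shows that $\tilde V_j-\tilde\psi(\tilde L_j)-\beta P_0\tilde V_{j+1}$ does not depend on $j$. Take this vector as the flow payoff.

\emph{Step 3. Short periods.} Let $V$ satisfy \eqref{eq:afriat} at $\beta=e^{-\rho\Delta}$ with $\rho\in\B$, and again put $w_j=V_{j+1}-V_j$. All bounds below are uniform in $\rho$ and $V$. The inequalities for adjacent dates give $\beta Q_jw_{j+1}\le w_j\le\beta Q_{j+1}w_{j+1}$. Hence
\[
w_j=\beta\big[I+\Delta\Lambda(\bar p_j)\big]w_{j+1},
\]
where each component of $\bar p_j$ lies between those of $p^\Delta_j$ and $p^\Delta_{j+1}$. The product of these bracketed matrices from $j$ to $H-1$ is $\Phi_{j\Delta}+O(\Delta)$, and $D_s$ times the product lies in $\Rs$. With $\bar x=\beta^HE^\top w_H$ and $\ell_j=D_sV_{j+1}$, we obtain
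\begin{equation}
\ell_{j+1}-\ell_j=e^{\rho j\Delta}D_s\Phi_{j\Delta}E\bar x+O(\Delta\|\bar x\|).
\label{eq:increments}
\end{equation}
Adding the inequalities for $(i,j)$ and $(j,i)$ shows that $(p_i^\Delta(s)-p_j^\Delta(s))(\ell_i-\ell_j)>0$ whenever the probabilities differ. They are not all equal for small $\Delta$, so $\bar x\ne0$. Rescale $V$ so that $\|\bar x\|=1$. The same inequality gives a continuous nondecreasing function $\tilde F$ with $\tilde F(\ell_j)=p^\Delta_j(s)$ for all $j$.

Choose indices $j_1<j_2$ in $\{1,\ldots,H\}$ with $j_1\Delta$ and $j_2\Delta$ within $\Delta$ of the endpoints of $J$. For small $\Delta$, the function $h\circ\tilde F$ vanishes between $\ell_{j_1}$ and $\ell_{j_2}$. Between $\ell_j$ and $\ell_{j+1}$ it equals $h(p_{j\Delta}(s))+O(\Delta)$. Using \eqref{eq:increments},
\[
0=\Delta\sum_{j=j_1}^{j_2-1}\int_{\ell_j}^{\ell_{j+1}}h(\tilde F(l))\,dl=\Gamma(\rho,p)\bar x+O(\Delta).
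\]
Inequality \eqref{eq:sep} now gives $|\rho-\rho_0|\le C\Delta$.
\end{proof}

\end{document}
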